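# How Long Can a Learning Curve Stay Rational?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite concept class has an exponential learning curve, yet experiments with finite classes often show rational decay, of order $1/t$ in the sample size $t$. Schuurmans explained this for chains of concepts, where a rational phase precedes the exponential one. We bound the length of this phase for arbitrary classes, in the noise-free setting. Let a class have VC dimension $d\ge1$ and finite Littlestone dimension $\ell$, and suppose that $r=\max\{d,\lceil \ell/(21d)\rceil\}$ is at least 2. We construct one domain distribution and one prior on targets, both known to the learner, under which the least average error is $\Theta(1/t)$ at *every* sample size up to $T=8^{r-1}$ and decays exponentially afterwards. No distribution and prior can keep the curve rational from $t=1$ beyond $2^{O(\ell)}$. The longest rational phase is therefore $2^{\Theta(\ell)}$ for fixed VC dimension, and it is always at least $2^{\Omega(\sqrt\ell)}$. In terms of $d$ and $\ell$, both bounds are optimal up to constants in the exponent. We also show that, when limits of concepts are admitted as targets, there are exactly three obstructions to exponential convergence for measurable classes: a dense chain, the branches of a binary tree, and their complements.

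## 1. INTRODUCTION

A learning curve records expected error against the number of training examples, with the learning problem held fixed. Cohn and Tesauro [12] measured such curves for neural networks and found two shapes, rational and exponential. Schuurmans [18] showed that this distinction is visible in a worst case theory, provided that the problem may not change with the sample size. Bousquet, Hanneke, Moran, van Handel, and Yehudayoff [9] later found the asymptotic boundary for general measurable classes: exponential convergence is possible exactly when there is no infinite Littlestone tree.

### 1.1. Issue

The asymptotic theory puts every class that fits in a computer on the exponential side, because every such class is finite. It therefore cannot separate the two experiments that motivated it. Schuurmans pointed this out himself [18, Section 5] and proposed a finite-sample explanation. On an evenly spaced chain of $n+1$ concepts, the curve behaves roughly like $e^{-t/n}/t$, so it looks rational until $t$ reaches about $n$.

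This leaves a quantitative question. *For a given class, over how long a range of sample sizes can one fixed distribution force a rational curve?* As in [18], the distribution is chosen before the learner, so the learner may as well know it.

A second question from [18, Section 6] is whether chains are the whole explanation. A class may induce a dense chain on part of its domain, and this forces rational convergence. It was left open whether a class of finite VC dimension that does not do so must admit exponential convergence.

### 1.2. Results

The *span* of a class is the length of the longest initial range of sample sizes on which one distribution and one prior force average error at least $1/(30t)$ on every learner. Any smaller constant would serve in place of $1/30$.

In Section 3 we prove that a class with VC dimension $d\ge1$ and finite Littlestone dimension $\ell$ satisfies

$$
8^{\max\{d,\ \ell/(21d)\}-1}\ \le\ \text{span}\ \le\ e^{30\ell}.
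$$

The lower bound is the main result. Whenever it exceeds 1, we obtain the whole curve for the distribution and prior that we construct (Theorem 3). It has the form $\Theta(1/t)\,e^{-\Theta(t/T)}$, with absolute constants. Thus the class imitates an evenly spaced chain of length $T$, even if every chain that it induces is exponentially shorter.

The lower bound rests on a structure theorem (Theorem 2). The class contains a Littlestone tree of depth at least $\ell/(21d)$ in which the points of one branch reveal little about the concepts of another.

Section 4 shows that both bounds are attained up to constants in the exponent, throughout the range of $d$ and $\ell$.

Section 5 answers the second question. Dense chains are not the only obstruction, but there are only two others (Theorem 5). Each of the three gives a single distribution, and a prior on limits of concepts, whose curve is $\Theta(1/t)$ at all sample sizes.

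### 1.3. Significance and Related Work

These results give the rational versus exponential dichotomy a form that applies to finite classes. They also give a geometric meaning to the Littlestone dimension, which is defined by an adaptive adversary [15]. For fixed VC dimension it is, up to constants, the number of levels of a Cantor set that embed in the class under some $L_1$ metric (Corollary 2).

There are three earlier routes to lower bounds, and none gives a long unbroken rational phase for a general class.

*Strong minimax bounds.* Antos and Lugosi [2] treat particular geometric classes. The general lower bound of [9] puts the distribution on a random branch of a tree, so it relies on hiding the distribution from the learner. Bousquet, Hanneke, Moran, Shafer, and Tolstikhin [8] obtain a single known distribution. They use Ramsey theory to limit the information that other branches give away, and our insulated trees have the same purpose. Their argument needs an infinite tree, and its conclusion concerns infinitely many sample sizes rather than all of them.

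*Chains.* Large Littlestone dimension forces long induced chains [14], and a polynomial form of this has recently appeared [20]. But the longest chain may have only $\ell+1$ members (Section 4). In general this route cannot give a span more than polynomial in $\ell$.

*Transductive online learning* [4]. The closest quantitative work is by Chase, Hanneke, Moran, and Shafer [11]. They force $\Omega(\sqrt\ell)$ mistakes on a sequence of $2^{\Theta(\sqrt\ell)}$ points that is announced in advance and presented in a prescribed order. Imitating that order with geometrically decreasing probabilities spreads the mistakes over exponentially many doublings of the sample size. We use independent draws and force a constant expected number of mistakes in *each consecutive* doubling. By Proposition 1, our result implies their mistake lower bound. Their upper bound is the main ingredient in our proof of tightness.

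## 2. FORMAL MODEL

A concept is a subset of a domain $X$, identified with its indicator function. A distribution $\mathrm P$ on $X$ gives the distance $d_{\mathrm P}(c,c')=\mathrm P(c\triangle c')$. A learner $L$, possibly randomized, receives $t$ independent draws from $\mathrm P$ labelled by a target $c$, and returns any subset of $X$. Let $\mathrm{err}_t(L,\mathrm P,c)$ be the expected distance from its output to $c$. For a prior $\mathrm Q$ on targets, put

$$
B_t(\mathrm P,\mathrm Q)=\inf_L\ \mathrm E_{c\sim \mathrm Q}\,\mathrm{err}_t(L,\mathrm P,c).
$$

The learner may depend on $\mathrm P$ and $\mathrm Q$. Our distributions have countable support and, outside Section 5, our priors have finite support. For finite classes this loses nothing, since only the masses of the cells cut out by the concepts matter.

**DEFINITION 1 (Span).** The span $S(C)$ is the supremum of the integers $T\ge1$ for which some distribution $\mathrm P$ and some prior $\mathrm Q$ on $C$ satisfy $B_t(\mathrm P,\mathrm Q)\ge 1/(30t)$ for all $1\le t<T$.

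For binary strings, $s\preceq u$ means that $s$ is a prefix of $u$, and $s\wedge u$ is their longest common prefix. Two strings are *incomparable* if neither is a prefix of the other.

**DEFINITION 2 (Trees).** A *tree of depth $r$ in $C$* consists of points $x_s$ for the strings with $|s|<r$ (internal nodes) and concepts $c_\sigma\in C$ for the strings with $|\sigma|=r$ (leaves), such that $c_\sigma(x_s)=b$ whenever $sb\preceq\sigma$. A tree of depth 0 is a single concept. The *Littlestone dimension* of $C$ is the supremum of the depths of trees in $C$.

We also need the *transductive mistake bound* $M(C)$. A deterministic predictor is shown a finite sequence of points. It then predicts their labels in order, and sees each true label after predicting it. The labels come from a concept in $C$, and $M(C)$ is the least number of mistakes that can be guaranteed for all sequences. If $C$ has VC dimension $d$ and Littlestone dimension $\ell$, then [4, 15]

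$$
d\le M(C)\le \ell\le\log_2|C|.
$$

Proofs of lemmas are in Appendix A.

## 3. LENGTH OF THE RATIONAL PHASE

### 3.1. Area Under the Curve

The upper bound is a standard conversion from mistakes to expected error.

**PROPOSITION 1 (Area UB).** *For every distribution $\mathrm P$ and every prior $\mathrm Q$ on $C$, $\sum_{t\ge0}B_t(\mathrm P,\mathrm Q)\le M(C)$. Hence $\ln S(C)\le 30M(C)$.*

*Proof.* Draw $N$ independent points from $\mathrm P$ and a target from $\mathrm Q$, and run an optimal transductive predictor. Its prediction at point $t+1$ is that of a randomized learner with $t$ examples, whose internal randomness consists of the later unlabelled points. So it errs with probability at least $B_t$. Sum over $t<N$ and let $N\to\infty$. The second claim follows from $\sum_{1\le t<T}1/t\ge\ln T$. ∎

The proposition also limits rational phases that start late or are interrupted. The sum of $1/t$ over all $t\ge1$ with $B_t\ge\alpha/t$ is at most $\ell/\alpha$.

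### 3.2. Insulated Trees

For a lower bound, it is natural to give the point $x_s$ of a tree a mass proportional to $8^{-|s|}$. One hopes that the learner then discovers one bit of the target each time the sample grows eightfold. This can fail, because Definition 2 says nothing about labels off the target's path. Those labels may identify the target long before the points on its own path are sampled.

**DEFINITION 3 (Insulation).** A point is *settled at* a node $u$ if all concepts $c_\sigma$ with $\sigma\succeq u$ give it the same label. A tree is *insulated* if $x_s$ is settled at $u$ whenever $s$ is an internal node, $u$ is incomparable with $s$, and

$$
|s|-|s\wedge u|\ \le\ 2\,\bigl(|u|-|s\wedge u|\bigr).
$$

A point from another branch may still separate two concepts below $u$, but only if it lies so deep that its mass will be negligible.

**THEOREM 2 (Insulation).** *A class with VC dimension $d\ge1$ and finite Littlestone dimension $\ell$ contains an insulated tree of depth at least $\ell/(21d)$.*

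*Proof.* Fix a tree of depth $\ell$, the *input tree*, and discard all other points and concepts. Now $X$ is finite, $|C|=2^\ell$, and the VC dimension is at most $d$. We show that if all insulated trees are shallow, then every concept has a short description.

A *schedule* is a sequence $A=(A_0,A_1,\ldots)$ of subsets of $X$. A tree *obeys* $A$ if every point of $A_k$ is settled at every node of depth $k$. For $V\subseteq C$, let the *rank* $\rho(V,A)$ be the largest depth of an insulated tree in $V$ that obeys $A$. Put $\rho(\varnothing,A)=-1$.

The rank is nonnegative when $V\neq\varnothing$, and it cannot increase when $V$ shrinks. All depths from 0 to $\rho(V,A)$ occur: cutting a tree off, and keeping one concept below each new leaf, preserves both insulation and obedience.

A *batch* is a schedule $F$ with $F_k=\varnothing$ for $k\ge\ell$ and

$$
|F_k|\le N_k:=4d\cdot256^{k+1}.
$$

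Write $A\oplus F=(A_1\cup F_0,\ A_2\cup F_1,\ldots)$ and $V_{x,b}=\{c\in V:c(x)=b\}$.

**LEMMA 1 (Descent).** *Suppose that $V\ne\varnothing$ and that all concepts of $V$ agree on $A_0$. For every $x\in X$ there are a label $b$ and a batch $F$ with $\rho(V_{x,b},A\oplus F)<\rho(V,A)$.*

The lemma is proved by joining two insulated trees under the root $x$. Each must be insulated against the points of the other, so neither can be chosen first. We break this circularity with a Nash equilibrium.

Fix one pair $(b,F)$ for each triple $(V,A,x)$ covered by the lemma. The following procedure is modelled on Littlestone's optimal algorithm [15], with delayed queries added.

**Strategy DQ.** Given a target $h\in C$, start with $V=C$ and the empty schedule $A$, and walk down the input tree along the path of $h$. At each point $x$, take the pair $(b,F)$ for $(V,A,x)$ and predict $1-b$. After a correct prediction, change nothing. After a mistake:

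1. replace $A$ by $A\oplus F$;
2. ask for the labels of $h$ on the new $A_0$;
3. replace $V$ by the set of concepts in $V_{x,b}$ that have these labels.

Before every prediction, $h\in V$ and all concepts of $V$ agree on $A_0$. Every mistake lowers the rank. So DQ makes at most $R$ mistakes, where $R$ is the largest depth of an insulated tree in $C$.

If $F$ is the batch used at mistake $i$, then $F_k$ is chosen at mistake $i$, while its labels are requested at mistake $i+k$. Large sets of queries therefore have long delays. The next lemma shows that this limits the number of possible answers.

**LEMMA 2 (Sauer's Lemma with Delays).** *Let $H$ have VC dimension at most $d$. Let $\Sigma$ be a finite set of slots, each slot $a$ having a nonempty integer interval $I_a=[\alpha_a,\beta_a]$. Suppose that each $h\in H$ assigns a point $x_a(h)$ to each slot, and put $z_a(h)=h(x_a(h))$. Assume that $x_a(h)$ is determined by the values $z_{a'}(h)$ with $\beta_{a'}<\alpha_a$.*

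*Call $U\subseteq\Sigma$ thin if no integer lies in more than $d$ of the intervals $I_a$, $a\in U$. Then the number of distinct vectors $(z_a(h))_{a\in\Sigma}$ is at most the number of thin sets.*

When all the intervals coincide, this is Sauer's lemma [17].

Fix a set $J$ of $q\le R$ levels of the input tree. Let $C_J$ consist of the targets on which DQ errs at exactly those levels. (Describing a run by the positions of its mistakes is a device from [5].) For all $i\ge1$ and $k\ge0$ with $i+k\le q$, make $N_k$ slots with interval $[i,i+k]$. Fill them, in a fixed order, with the points of $F_k$ from the batch used at mistake $i$. Pad with a fixed point of $X$ if necessary.

Given $J$, each label along the path is determined by DQ's prediction. The labels requested at mistake $i$ are held by slots ending at $i$. By induction, the labels in slots ending before $i$ determine the run up to and including the choice of the $i$th batch. So Lemma 2 applies to $C_J$. The labels in all the slots determine the whole path, and hence the target. Therefore $|C_J|$ is at most the number of thin sets.

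A thin set $U$ has $\sum_{a\in U}|I_a|\le dq$. It follows that

$$
\begin{aligned}
|C_J|&\le 1024^{dq}\prod_{a\in\Sigma}\bigl(1+1024^{-|I_a|}\bigr)\\
&\le 2^{10dq}\exp\Bigl(q\sum_{k\ge0}4d\cdot4^{-(k+1)}\Bigr)
=2^{10dq}e^{4dq/3}\le 2^{12dR}.
\end{aligned}
$$

The number of sets $J$ is $\sum_{q\le R}\binom{\ell}{q}\le4^R(5/4)^\ell$. Hence $2^\ell\le 2^{14dR}(5/4)^\ell$. Since $\log_2(8/5)>2/3$, we obtain $\ell\le21dR$. ∎

### 3.3. The Crossover

We now turn trees into learning curves.

**THEOREM 3 (Crossover).** *Let $C$ have VC dimension $d\ge1$ and finite Littlestone dimension $\ell$. Let $r$ be an integer with $2\le r\le\max\{d,\lceil\ell/(21d)\rceil\}$, and put $T=8^{r-1}$. There are a finitely supported distribution $\mathrm P$ and a subclass $C_0$ of $2^r$ concepts, with uniform prior $\mathrm Q$, for which the following hold.*

1. *$B_t(\mathrm P,\mathrm Q)\ge1/(30t)$ for $1\le t\le T$. For all $t\ge1$,*
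$$
\frac{1}{30t}\,e^{-2t/T}\ \le\ B_t(\mathrm P,\mathrm Q)\ \le\ \frac5t\,e^{-3t/(8T)}.
$$
2. *For every learner $L$ there is a single target $c\in C_0$ with $\mathrm{err}_t(L,\mathrm P,c)\ge1/(30t)$ for at least half of the sizes $t=8,8^2,\ldots,T$.*
3. *Some learner $L$ has $\mathrm{err}_t(L,\mathrm P,c)\le(2d/t)\,e^{-3t/(8T)}$ for all $t\ge1$ and every $c$ in the whole class $C$.*

*Proof.* If $r\le d$, a shattered set gives a tree of depth $r$ in which $x_s$ depends only on $|s|$. Otherwise, Theorem 2 gives an insulated tree of depth $r$. Let $C_0$ consist of the concepts at the leaves.

For use in Section 5, the next three lemmas also allow $r=\infty$. In that case the leaves are infinite strings, and $T=\infty$.

**LEMMA 3.** *Consider a tree of depth $r\ge1$ that is insulated, or in which $x_s$ depends only on $|s|$. There is a distribution $\mathrm P$, supported on its points, such that $\mathrm P\{x_s\}\ge\frac34\,8^{-|s|}$ and, for all distinct leaves $\sigma,\tau$,*

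$$
\tfrac34\,8^{-|\sigma\wedge\tau|}\ \le\ d_{\mathrm P}(c_\sigma,c_\tau)\ \le\ \tfrac32\,8^{-|\sigma\wedge\tau|}.\tag{1}
$$

Thus the concepts form a Cantor set. Every target has a rival at every scale of the tree.

**LEMMA 4.** *Suppose that concepts $c_\sigma$, $\sigma\in\{0,1\}^r$, satisfy (1), with $r\ge2$. For every $t\ge1$ there is a coordinate with the following property. If $\sigma$ and $\tau$ differ in exactly that coordinate, then for every learner the mean of its expected errors on $c_\sigma$ and $c_\tau$ is at least $1/(30t)$ when $t\le T$, and at least $e^{-2t/T}/(30t)$ when $t>T$.*

**LEMMA 5.** *Under the distribution of Lemma 3, a learner that returns any leaf concept consistent with the sample has expected error at most $(5/t)\,e^{-3t/(8T)}$ on every leaf concept.*

Part 1 follows from Lemma 5 and from averaging Lemma 4 over the pairs.

For each $t\le T$, at least one member of each pair has expected error at least $1/(30t)$. So at least half of $C_0$ has this property. Averaging over $t=8,\ldots,T$ gives part 2.

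For part 3, train the one-inclusion graph strategy on the first $\lfloor t/2\rfloor$ examples. With $m$ examples its expected error is at most $d/(m+1)$ [13], which here is at most $2d/t$. Then correct its hypothesis at every point that occurs among the remaining examples. Each point in the support has mass at least $3/(4T)$. So it escapes correction with probability at most $e^{-3t/(8T)}$, independently of the first part of the sample. ∎

Combining this with Proposition 1 gives the bounds announced in the introduction.

**COROLLARY 1 (Span).** *If $C$ has VC dimension $d\ge1$ and finite Littlestone dimension $\ell$, then*

$$
8^{\sqrt{\ell/21}-1}\ \le\ 8^{\max\{d,\ \ell/(21d)\}-1}\ \le\ S(C)\ \le\ e^{30\ell}.
$$

Applying this to finite subclasses shows that the span is infinite exactly when the Littlestone dimension is.

The construction also has a purely metric consequence. Let $\kappa(C)$ be the largest $r$ for which some distribution and some $2^r$ concepts of $C$ satisfy (1).

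**COROLLARY 2 (Cantor Sets).** *Under the same assumptions, $\max\{d,\ell/(21d)\}\le\kappa(C)\le15\ell+1$.*

*Proof.* The lower bound follows from Lemma 3, applied to a shattered set and to the tree of Theorem 2. For the upper bound, Lemma 4 and Proposition 1 give $(\kappa(C)-1)\ln8\le30\ell$. ∎

## 4. EXTREME CLASSES

The *branch class* $\mathcal B_n$ has as its domain the nonempty binary strings of length at most $n$. It has one concept for each $\sigma\in\{0,1\}^n$, namely the set of nonempty prefixes of $\sigma$.

This class has VC dimension 1 and Littlestone dimension $n$. Its concepts have $n$ elements each, so a chain induced on any subdomain has at most $n+1$ members. Nevertheless, the points $x_s=s1$ form an insulated tree of depth $n$, and Lemmas 3 and 4 give $S(\mathcal B_n)\ge8^{n-1}$. The rational phase can thus be exponentially longer than every chain.

**THEOREM 4 (Tightness).** *For all integers $1\le d\le\ell$ there are finite classes $C^-$ and $C^+$, each with VC dimension in $[d,2d]$ and Littlestone dimension in $[\ell,2\ell]$, such that*

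$$
\ln S(C^-)=O(d+\ell/d)\qquad\text{and}\qquad S(C^+)\ge8^{\ell-1}.
$$

*The implied constant is absolute.*

*Proof.* We use the following result of Chase, Hanneke, Moran, and Shafer [11]. There is a constant $a\ge1$ such that, for every $m\ge1$, some class $H$ has Littlestone dimension $m$ and $M(H)\le a\sqrt m$. Copies of such a class can be stacked.

**LEMMA 6.** *Suppose that $H$ has Littlestone dimension $m\ge1$ and $M(H)\le d$. For every $k\ge1$ there is a finite class with Littlestone dimension at least $km$, VC dimension at most $d$, and transductive mistake bound at most $k(d+1)$.*

If $d\ge a$, apply the lemma with $m=\lfloor d^2/a^2\rfloor\ge d^2/(2a^2)$ and $k=\lceil\ell/m\rceil$. Keep only the $2^\ell$ concepts of a tree of depth $\ell$, and call the result $D$. If $d<a$, let $D=\mathcal B_\ell$. In both cases $D$ has $2^\ell$ concepts, Littlestone dimension $\ell$, VC dimension at most $d$, and $M(D)=O(d+\ell/d)$.

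Obtain $C^-$ from $D$, and $C^+$ from $\mathcal B_\ell$, by adding $d$ new points and extending each concept to them in all $2^d$ ways. This adds exactly $d$ to the VC dimension and at most $d$ to $M$. It cannot reduce the span or the Littlestone dimension. Each class now has $2^{\ell+d}$ concepts, so its Littlestone dimension is at most $2\ell$. Proposition 1 bounds $S(C^-)$. ∎

Taking $d=\lceil\sqrt\ell\,\rceil$ shows that the square root in Corollary 1 cannot be improved.

## 5. EXACT BOUNDARY

We now consider rational phases that never end. For a countable set $Y\subseteq X$, let $\overline C_Y$ consist of the subsets of $Y$ that agree, on each finite part of $Y$, with some concept of $C$. Under any distribution on $Y$, concepts of $C$ approximate each member of $\overline C_Y$ arbitrarily well. These members are therefore realizable targets in the sense of [9].

Admitting such limits is necessary. Any countable class is learned at an exponential rate by returning the first consistent concept in a fixed enumeration, because only finitely many concepts precede the target. The lower bound for dense chains in [18, Theorem 5] therefore fails for countable chains as literally stated, and should be read with limit targets allowed.

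An *infinite Littlestone tree* is a family of points $x_s$, indexed by all finite binary strings, such that the labels along every finite path are realized by a concept. A chain is *dense* if it has at least two members and has a third strictly between any two. Let $\mathcal B_\infty$ be the branch class defined by the infinite binary strings.

**THEOREM 5 (Three Obstructions).** *A class $C$ has an infinite Littlestone tree if and only if, for some countable $Y$, the class $\overline C_Y$ contains one of the following, up to renaming the points:*

1. *a dense chain;*
2. *the class $\mathcal B_\infty$;*
3. *the class of complements of the concepts of $\mathcal B_\infty$.*

*None of the three can be omitted. When these conditions hold, there are a countable set $Y'$, a distribution $\mathrm P$ on $Y'$, and a Borel prior $\mathrm Q$ on $\overline C_{Y'}$ with*

$$
\frac1{30t}\le B_t(\mathrm P,\mathrm Q)\le\frac5t\qquad\text{for every }t\ge1.
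$$

*Proof.* An infinite Littlestone tree for $\overline C_Y$ is also one for $C$. The second and third classes plainly have such trees. In a dense chain, given $c\subset c'$, choose $c\subset e\subset e'\subset c'$ and a root point in $e'\setminus e$. Then continue in the intervals $[c,e]$ and $[e',c']$. This proves one direction.

For the other, we make the labels off each path canonical by a Ramsey argument, in the spirit of [3, 8].

**LEMMA 7.** *Suppose that $C$ has an infinite Littlestone tree. Then there are a countable set $Y'$, points $x_s\in Y'$, a Borel map $y\mapsto h_y$ from $\{0,1\}^{\mathbb N}$ to $\overline C_{Y'}$, and bits $a,b$ such that*

$$
h_y(x_s)=\begin{cases}
y_{|s|+1}&\text{if }s\preceq y,\\
a&\text{if }y\text{ passes to the left of }s,\\
b&\text{if }y\text{ passes to the right of }s.
\end{cases}
$$

Suppose that $a\ne b$. Keep the branches $y\in\{00,11\}^{\mathbb N}$ and the points $x_{w01}$ with $w\in\{00,11\}^*$. No retained branch passes through a retained node, and between any two retained branches there is a retained node. So the restricted concepts form a chain, ordered like $\{0,1\}^{\mathbb N}$ under the lexicographic order or its reverse. This order has a dense suborder.

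Suppose that $a=b=0$. Then $h_y(x_s)=1$ exactly when $s1\preceq y$. Keep the branches of the form $w_11w_21\cdots$, and the points $x_s$ with $s1=w_11\cdots w_k1$ for some bits $w_1,\ldots,w_k$. This gives $\mathcal B_\infty$. Exchanging the roles of 0 and 1 handles $a=b=1$.

In every case the tree of Lemma 7 is insulated, since $x_s$ is settled at every node incomparable with $s$. Let $\mathrm Q$ be the law of $h_y$ for a sequence $y$ of fair bits. Lemmas 3–5 with $r=\infty$ give the bounds on $B_t$.

It remains to see that all three obstructions are needed. If $C$ is a chain, then so is every $\overline C_Y$, and the other two do not occur. If $C=\mathcal B_\infty$, then by compactness each member of $\overline C_Y$ is a branch intersected with $Y$. A chain of such sets consists of initial segments of one set of pairwise comparable strings, so it is well-ordered and not dense. Also, two distinct members of $\overline C_Y$ have finite intersection, which excludes the third obstruction. The class of complements is symmetric. ∎

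By [9, Theorem 1.9], a class that satisfies the measurability assumptions made there is learnable at an exponential rate, for every realizable distribution, exactly when it has no infinite Littlestone tree.

**COROLLARY 3 (Exact Boundary).** *A class that is measurable in the sense of [9] is learnable at an exponential rate, for every realizable distribution, if and only if none of the three obstructions of Theorem 5 occurs.*

In particular, the criterion suggested in [18, Section 6] is incomplete even for VC dimension 1, and even when the target must lie in the class. The class $\mathcal B_\infty$ induces no dense chain. Yet under the distribution of Lemma 3, every learner has, at each $t$, error at least $1/(30t)$ on a set of branches of probability at least $1/2$. By the reverse Fatou lemma, some fixed branch has this error for infinitely many $t$. That $\mathcal B_\infty$ is not exponentially learnable also follows from [9]; Theorem 5 adds that the list of obstructions is complete.

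## 6. DISCUSSION AND RESEARCH DIRECTIONS

For fixed VC dimension, the Littlestone dimension counts, up to constants, the doublings of the sample size through which one distribution can keep a learning curve rational. Telling the learner the distribution does not prevent this. When the VC dimension is allowed to grow, the number of doublings can fall to order $\sqrt\ell$, but no lower.

The results have three limitations. First, they concern the hardest distribution for a class, and a particular distribution may cross over much earlier. Second, the lower bound at every sample size is an average over a prior. For a single target we prove it at half of the scales. Third, Theorem 4 shows that $d$ and $\ell$ do not determine $\log S(C)$ up to absolute constants. We do not know whether $\kappa(C)$ does.

A further question concerns the height of the curve. Cohn and Tesauro observed errors comparable to $d/t$, whereas our lower bound has an absolute constant in the numerator. The best numerator that can be forced infinitely often is known up to constant factors [8]. We do not know a corresponding description of the best numerator that one known distribution can sustain over a long unbroken range.

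## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* We first record a standard fact about $\varepsilon$-nets.

**P1.** *Let $\nu$ be a distribution on $X$ and let $\lambda\ge16$ be an integer. There is a set of at most $4d\lambda^2$ points such that any two concepts agreeing on it have $\nu(c\triangle c')\le1/\lambda$.*

For a family with growth function $\Pi$, the probability that $m\ge8/\varepsilon$ independent points miss some member of measure greater than $\varepsilon$ is at most $2\Pi(2m)2^{-\varepsilon m/2}$ [7]. For the symmetric differences of concepts, Sauer's lemma gives $\Pi(2m)\le(2em/d)^{2d}$. With $\varepsilon=1/\lambda$ and $m=4d\lambda^2$, the bound is $2(8e\lambda^22^{-\lambda})^{2d}<1$. This proves P1.

Now put $r=\rho(V,A)$, so that $0\le r\le\ell$, and suppose that the lemma fails for $x$. Then for each label $b$ and each batch $F$ we can fix an insulated tree $\mathcal T_b(F)$ of depth $r$ in $V_{x,b}$ that obeys $A\oplus F$.

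Consider the finite game in which players 0 and 1 simultaneously choose batches $F^0$ and $F^1$. A *conflict for player $b$* is a pair $(v,s)$ such that:

- $v$ is an internal node of $\mathcal T_b(F^b)$;
- $s$ is an internal node of $\mathcal T_{1-b}(F^{1-b})$, with $|s|\le2|v|+1$;
- the point at $s$ in the latter tree is labelled differently by the leftmost concepts below $v0$ and $v1$ in the former.

Each player's cost is that player's number of conflicts.

**P2.** *Against any mixed strategy of the opponent, player $b$ has a batch of expected cost less than $1/2$.*

For $k<r$, define $\nu_k$ as follows. Draw the opponent's batch from the mixed strategy, choose a uniformly random internal node of depth at most $2k+1$ in the resulting tree, and take its point. The number of such nodes does not depend on the batch, and it is less than $4^{k+1}$.

Let $F_k$ be the set given by P1 for $\nu_k$ and $\lambda=16^{k+1}$, and let $F_k=\varnothing$ for $k\ge r$. This is a batch. The tree $\mathcal T_b(F)$ obeys $F$, so at each of its $2^k$ nodes $v$ of depth $k$, the two concepts being compared agree on $F_k$. Their $\nu_k$-distance is therefore at most $16^{-(k+1)}$. The expected cost is at most

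$$
\sum_{k<r}2^k\,4^{k+1}\,16^{-(k+1)}=\frac14\sum_{k<r}2^{-k}<\frac12 .
$$

This proves P2.

Every finite game has an equilibrium in mixed strategies [16]. By P2, each player's expected cost in an equilibrium is less than $1/2$. The total number of conflicts is a nonnegative integer with expectation less than 1. Hence some pair $(F^0,F^1)$ has no conflict.

Join $\mathcal T_0(F^0)$ and $\mathcal T_1(F^1)$ under the root $x$. This is a tree of depth $r+1$ in $V$. It obeys $A$: at depth 0 because the concepts of $V$ agree on $A_0$, and at greater depths because both halves obey $(A_1,A_2,\ldots)$.

The insulation condition holds for two nodes in the same half, since it depends only on depths measured from their common prefix. For nodes $(1-b)s$ and $bu$ in different halves, it requires that the point at $s$ be settled at $u$ when $|s|\le2|u|+1$. In that case $|s|\le2|v|+1$ for every internal node $v\succeq u$. As there is no conflict, the leftmost concepts below $v0$ and $v1$ agree at this point for all such $v$. Induction upward from the leaves shows that the point is settled at $u$.

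The joined tree is thus insulated, which contradicts $\rho(V,A)=r$. ∎

*Proof of Lemma 2.* We adapt the polynomial proof of Sauer's lemma [19], with a lexicographic order as in [1]. Forbidden patterns that depend on other coordinates also appear in [10].

Let $Z$ be the set of vectors that occur. The space of real functions on $Z$ has dimension $|Z|$ and is spanned by the monomials $z^U=\prod_{a\in U}z_a$. It suffices to show that the monomials of thin sets span it.

List the slots in nondecreasing order of $\beta_a$, and give the $j$th slot weight $2^j$. The weight of a set is the sum of the weights of its slots. Suppose that $U$ is not thin. Then it has a subset $W$ of $d+1$ slots whose intervals share an integer $i$. Put $E=\{a:\beta_a<i\}$. Every slot of $E$ precedes every slot of $W$, so $E$ weighs less than any single slot of $W$.

Since $\alpha_a\le i$ for $a\in W$, the values $z_E$ determine the $d+1$ points in the slots of $W$. Some labelling $p(z_E)\in\{0,1\}^W$ of this tuple is realized by no concept. This follows from the VC bound if the points are distinct, and is immediate if two coincide. Hence, on $Z$,

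$$
\prod_{a\in W}\bigl(z_a-1+p_a(z_E)\bigr)=0.
$$

Expanding expresses $z^W$ as a sum of terms $g(z_E)z^{W'}$ with $W'\subsetneq W$. Write each $g$ as a multilinear polynomial, multiply by $z^{U\setminus W}$, and use $z_a^2=z_a$. Then $z^U$ is a linear combination of the monomials of sets $(U\setminus W)\cup W'\cup E'$ with $E'\subseteq E$. Each of these sets weighs less than $U$. Induction on the weight completes the proof. ∎

*Proof of Lemma 3.* Suppose first that the tree is insulated. Give each internal node $s$ weight $8^{-|s|}$. The total weight is $\sum_{j<r}4^{-j}\in[1,4/3]$. Normalize to obtain $\mathrm P$, adding the masses when a point occurs at several nodes. Then $\mathrm P\{x_s\}\ge\frac348^{-|s|}$.

Let $u=\sigma\wedge\tau$ and $i=|u|$. The point $x_u$ separates $c_\sigma$ from $c_\tau$, which gives the lower bound in (1).

For the upper bound, we add the weights of all nodes whose points could separate them. Proper prefixes of $u$ contribute nothing. The nodes $s\succeq u$ contribute at most $\frac438^{-i}$. Every other node $s$ has $|s\wedge u|=i-k$ and $|s|=i-k+j$ for some $k,j\ge1$. There are at most $2^{j-1}$ nodes for each pair $(k,j)$, and by insulation they contribute only if $j\ge2k+1$. Their total weight is at most

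$$
\sum_{k\ge1}\ \sum_{j\ge2k+1}2^{j-1}8^{-(i-k+j)}
=8^{-i}\sum_{k\ge1}\frac{2^{-k}}6=\frac{8^{-i}}6 .
$$

Since $\frac43+\frac16=\frac32$, this proves (1).

If $x_s$ depends only on $|s|$, give the point of level $j$ weight $8^{-j}$ and normalize. The total weight lies in $[1,8/7]$. The two concepts differ at level $i$ and agree at all earlier levels, so their distance lies between $\frac788^{-i}$ and $\frac878^{-i}$. ∎

*Proof of Lemma 4.* We use the two-point argument of [18, Proposition 2]. Let $1\le i<r$, let $\sigma$ and $\tau$ differ only in coordinate $i+1$, and put $\delta=d_{\mathrm P}(c_\sigma,c_\tau)$. With probability $(1-\delta)^t$, the two targets label the sample identically. By the triangle inequality, the mean of the two expected errors is at least $\frac12\delta(1-\delta)^t$.

By (1), $\delta\le3/16$, so $1-\delta\ge e^{-4\delta/3}$. Writing $w=t8^{-i}$ and using (1) again, the mean is at least

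$$
\frac{3}{8t}\,we^{-2w}.
$$

If $t\le T$, take the least $i\ge1$ with $8^i\ge t$. Then $w\in[1/8,1]$, where $we^{-2w}\ge0.09$, and the mean exceeds $1/(30t)$. If $t>T$, take $i=r-1$. Then $w=t/T>1$, and the mean is at least $3e^{-2t/T}/(8t)$. ∎

*Proof of Lemma 5.* Let the target be $c_\sigma$. If the learner returns $c_\tau$ with $|\sigma\wedge\tau|=i$, then the sample misses the point at depth $i$ on the path of $\sigma$. This has probability at most $e^{-a_i}$, where $a_i=\frac348^{-i}t\ge3t/(4T)$. By (1), the expected error is at most

$$
\frac2t\sum_{i<r}a_ie^{-a_i}\ \le\ \frac2t\,e^{-3t/(8T)}\sum_{i<r}a_ie^{-a_i/2}.
$$

Now $a_ie^{-a_i/2}\le\frac87\int_{a_i/8}^{a_i}e^{-w/2}\,dw$, and these intervals have disjoint interiors. The last sum is therefore at most $16/7$, and $32/7<5$. ∎

*Proof of Lemma 6.* Restrict $H$ to the concepts and points of a tree of depth $m$. Replacing every concept by its symmetric difference with one fixed concept changes none of the parameters, so assume that $\varnothing\in H$.

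The new domain consists of the pairs $(g,x)$, where the *address* $g$ is a sequence of fewer than $k$ concepts of $H$, and $x$ is an old point. For each $\mathbf h=(h_1,\ldots,h_k)\in H^k$ define a concept. It gives $(g,x)$ the label $h_{|g|+1}(x)$ if $g$ is a prefix of $\mathbf h$, and the label 0 otherwise.

Use the tree of $H$ at the empty address. Below its leaf $h_1$, use the same tree at address $(h_1)$, and continue in this way. This gives a tree of depth $km$.

Two points with different addresses are not shattered. If the addresses are incomparable, no concept contains both points. If one is a proper prefix of the other, a positive label at the longer address fixes the label at the shorter. At a single address the class induces $H$, because $\varnothing\in H$. So the VC dimension is that of $H$, which is at most $M(H)\le d$.

To predict, maintain an address $g$ that is known to be a prefix of the target, starting with the empty address. On adopting $g$, start an optimal transductive predictor for $H$ on the remaining points with address $g$. Labels at proper prefixes of $g$ are already known. At all other addresses, predict 0. A mistake there exhibits a longer prefix of the target, which becomes the new $g$. There are at most $k-1$ such changes, and at most $d$ other mistakes for each address adopted. ∎

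*Proof of Lemma 7.* Let $Y'$ be the set of points of an infinite Littlestone tree, and fix an enumeration of it. For each infinite string $y$, the members of $\overline C_{Y'}$ that realize the labels along $y$ form a nonempty compact set. Let $h_y$ be its lexicographically least member. For any finite pattern of labels, the set of $y$ for which some member of this compact set has that pattern is closed. Hence $y\mapsto h_y$ is Borel.

We use the theorem of Galvin and Blass [6] for triples. If the three-element subsets of $\{0,1\}^{\mathbb N}$ are divided into finitely many Borel classes, then there is a nonempty perfect set whose triples meet at most two classes.

In any triple, exactly two strings have a longest common prefix $s$ that the third does not extend. Call the third string $y$. Color the triple by the side of $s$ on which $y$ passes, together with the label $h_y(x_s)$. This is a Borel coloring with four colors. Take a nonempty perfect set $K$ on which at most two occur. Both sides occur among the triples of any nonempty perfect set, so on $K$ the side determines the label. Call the label $a$ for the left side and $b$ for the right.

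The nodes at which $K$ branches form a complete infinite binary tree. Each such node $s$ is the longest common prefix of two members of $K$. So every $y\in K$ that does not extend $s$ has $h_y(x_s)$ equal to $a$ or $b$, according to its side. Every $y\in K$ that extends $s$ labels $x_s$ by the direction it takes there. Reindexing these nodes, and the members of $K$, by binary strings gives the lemma. ∎
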